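\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Accelerated methods for weakly-quasi-convex problems\\ with a moving centre}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guminov, Gasnikov and Kuruzov proved the rate $O(LR^2/(\alpha^2k^2))$ for
$L$-smooth functions that are $\alpha$-weakly-quasi-convex with respect to a fixed
point. We allow this point, the centre, to be an unknown function of the argument
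with modulus of continuity $\omega$. We show that a dimension-free rate $O(k^{-2})$
in the number of gradients is possible if and only if
$\int_0^1\omega(t)t^{-3/2}\,dt<\infty$. For a $\nu$-H\"older centre the optimal rate
is $k^{-2}$ when $\nu>1/2$, $k^{-2}\log^2k$ when $\nu=1/2$, and $k^{-1-2\nu}$ when
$\nu<1/2$. Our method is deterministic and uses one gradient and logarithmically
many function values per iteration. For a fixed centre it recovers the earlier
bound up to an absolute constant.
\end{abstract}

\section*{Introduction}

Acceleration does not need the full strength of convexity. Hardt, Ma and Recht
\cite{HMR} called a function $\alpha$-weakly-quasi-convex ($\alpha$-WQC, also known
as quasar-convex) if, for some minimizer $x^*$ and all $x$,
\begin{equation}\label{eq:wqc}
\alpha(f(x)-f^*)\le\ip{\nabla f(x)}{x-x^*}.
\end{equation}
The main theorem of Guminov, Gasnikov and Kuruzov \cite{GGK} states that, on
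$L$-smooth functions of this kind, the Sequential Subspace Optimization method
(SESOP) \cite{Nem,NZ} has error at most $2LR^2/(\alpha^2k^2)$ after $k$ iterations,
where $R=\|x_0-x^*\|$. Each iteration solves a non-convex three-dimensional problem
exactly.

Hinder, Sidford and Sohoni \cite{HSS} replaced this subproblem by a binary search,
and proved that no deterministic first-order method improves the order of the
bound. Wang and Wibisono \cite{WW} removed the search by randomization, and
Mart\'inez-Rubio \cite{MR} treated constraints. What remains restrictive is the
hypothesis. It makes every sublevel set star-shaped about one point, so it excludes
curved manifolds of minimizers and is not preserved by nonlinear changes of
variables.

Several known conditions let the point $x^*$ in \eqref{eq:wqc} depend on $x$.
Quasi-strong convexity \cite{NNG} and the aiming condition \cite{Liu} use the
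nearest minimizer. Accelerated linear rates were obtained when all iterates have the
same projection \cite{NNG}, when the projection is affine and the negative curvature
is small \cite{GW}, and under weaker regularity assumptions on the solution set
\cite{HADHR}. Hidden convexity \cite{FHH} leads to a reference point that need not
be a minimizer at all. Some structure is necessary, since the
Polyak--\L{}ojasiewicz inequality alone permits no acceleration \cite{YFL}.

In this paper we determine how much continuity of the reference point is needed.
We replace $x^*$ by an unknown map $p(x)$, which we call the centre. We assume only
that it stays within distance $R$ of $x_0$ and satisfies
$\|p(x)-p(y)\|\le a\,\omega(\|x-y\|/a)$ for a modulus $\omega\le1$.
Theorem~\ref{thm:upper} gives a first-order method for which, when $\alpha k\ge1$,
\[
f(x_k)-f^*\le C\,\frac{L(R^2+a^2/\alpha)}{\alpha^2k^2}
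\left(1+\int_{1/(\alpha k)}^1\frac{\omega(t)}{t^{3/2}}\,dt\right)^2,
\]
with an absolute constant $C$. The order proved in \cite{GGK,HSS} is the case
$a\to0$. It persists for every H\"older exponent above $1/2$ as long as
$a\le\sqrt\alpha R$. We know of no earlier bound for this class that is better than
the $O(1/k)$ of gradient descent. Theorem~\ref{thm:lower} shows that both the
integral and the additional factor $1/\alpha$ are unavoidable, even with exact
subspace minimization. In particular, the rate $k^{-2}$ is lost exactly at the
H\"older exponent $1/2$.

Our method combines several existing ideas. The search between a gradient step and
a gradient aggregate is from \cite{NGGD}, and its replacement by bisection is from
\cite{HSS}. Regularization that decreases in stages is standard \cite{AH}. Gradient
sums over many time scales appear in \cite{KV,KDG}, where they adapt to strong
convexity. Tracking a moving comparator by a multiscale expansion or a kernel is a
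technique of online learning \cite{GG,ZCP,JROC}, and Lemma~\ref{lem:chain} is an
instance of it. Moving comparators were used to find stationary points in
\cite{CMO}. The difficulty here is that the motion of the comparator is caused by
the method itself, and we control it by a proximal term. The exponent $1/2$ arises
for the same reason as in Young's integration theorem \cite{Young}.

\section*{Preliminaries}

We minimize a differentiable function $f$ on $\R^n$, equipped with the Euclidean
norm. Its minimum $f^*$ is attained, and it is $L$-smooth, that is, $\nabla f$ is
$L$-Lipschitz. Given the starting point $x_0$, put
$\Lev=\{x:f(x)\le f(x_0)\}$. Every $L'$-smooth function $\Phi$ satisfies
\begin{equation}\label{eq:smooth}
\Phi(y)\le\Phi(x)+\ip{\nabla\Phi(x)}{y-x}+\frac{L'}2\|y-x\|^2,\qquad
\Phi\Big(x-\frac{\nabla\Phi(x)}{L'}\Big)\le\Phi(x)-\frac{\|\nabla\Phi(x)\|^2}{2L'}.
\end{equation}
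An absolute constant depends on no parameter, and in particular not on $n$.

\section{Conditions}

\begin{definition}
A modulus is a non-decreasing function $\omega:[0,\infty)\to[0,1]$ such that
$\omega(0)=0$, $\omega(1)=1$, and $\omega(t)/t$ is non-increasing for $t>0$.
\end{definition}

It follows that
\begin{equation}\label{eq:mod}
\omega(s)\le\omega(t)\max\{1,s/t\},\qquad \omega(t)\ge\min\{1,t\}
\qquad(s\ge0,\ t>0).
\end{equation}
The main examples are the H\"older moduli $\omega_\nu(t)=\min\{1,t^\nu\}$ for $t>0$,
where $\nu\in[0,1]$. The modulus $\omega_0$ imposes no continuity.

\begin{definition}
Let $\alpha\in(0,1]$ and $R,a>0$, and let $\omega$ be a modulus. We write
$f\in\W(\alpha,R,a,\omega)$ if there is a map $p:\Lev\to\R^n$, called a centre, such
that for all $x,y\in\Lev$
\begin{gather}
\alpha(f(x)-f^*)\le\ip{\nabla f(x)}{x-p(x)},\label{eq:moving}\\
\|p(x)-x_0\|\le R,\qquad\|p(x)-p(y)\|\le a\,\omega(\|x-y\|/a).\label{eq:centre}
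\end{gather}
\end{definition}

Methods have no access to $p$. Its regularity enters our bounds through
\[
\beta_j=2^j\omega(4^{-j}),\qquad\Omega_J=\sum_{j=0}^J\beta_j,\qquad
\Omega(s)=\Omega_{\lfloor\log_4\max\{1,s\}\rfloor}.
\]
Since $\beta_0=1$ and $\beta_{j+1}\le2\beta_j$, we have
\begin{equation}\label{eq:Omega}
1\le\Omega_J\le2^{J+1},\qquad\Omega_J\le\Omega_{J+1}\le3\Omega_J.
\end{equation}
The integral of $\omega(t)t^{-3/2}$ over $[4^{-j-1},4^{-j}]$ lies between
$\beta_{j+1}$ and $2\beta_j$. Hence, for $s\ge1$, the quantity $\Omega(s)$ is within
absolute factors of $1+\int_{1/s}^1\omega(t)t^{-3/2}dt$.

Although $p(x)$ need not be a minimizer, $R$ keeps its usual meaning.

\begin{lemma}\label{lem:gap}
If $f\in\W(\alpha,R,a,\omega)$ is $L$-smooth, then it has a global minimizer within
distance $R$ of $x_0$, and $f(x_0)-f^*\le LR^2/2$.
\end{lemma}

\begin{proof}
Let $\bar x$ minimize $f$ on the ball $\|x-x_0\|\le R$. Then $\bar x\in\Lev$ and
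$p(\bar x)$ lies in the ball, so $\ip{\nabla f(\bar x)}{\bar x-p(\bar x)}\le0$. By
\eqref{eq:moving}, $f(\bar x)=f^*$. Thus $\nabla f(\bar x)=0$, and \eqref{eq:smooth}
gives the bound.
\end{proof}

\subsection{Relationship with other conditions}

An $\alpha$-WQC function belongs to $\W(\alpha,\|x_0-x^*\|,a,\omega_1)$ for every
$a>0$. More generally, suppose that $\|p(x)-p(y)\|\le\min\{D,H\|x-y\|^\nu\}$. If
$\nu<1$, the second part of \eqref{eq:centre} holds with $\omega=\omega_\nu$ and
$a=\max\{D,H^{1/(1-\nu)}\}$. If $\nu=1$ and $H\ge1$, it holds with $a=D$ and
$\omega(t)=\min\{1,Ht\}$, and then $\Omega\le4\sqrt H$. In the following examples
$\Lev$ is assumed to be bounded.

The aiming condition \cite{Liu} is \eqref{eq:moving} with $p$ the projection onto
the solution set. It is covered whenever this projection is H\"older on $\Lev$. For
instance, let $f(x)=(\|x\|^2-1)^2$ with $f(x_0)\le9/16$, modified outside a
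neighbourhood of $\Lev$ so as to be $L$-smooth. On $\Lev$ we have $\|x\|\ge1/2$, so
$p(x)=x/\|x\|$ is Lipschitz, and
\[
\ip{\nabla f(x)}{x-p(x)}=\frac{4\|x\|}{\|x\|+1}f(x)\ge f(x).
\]
In contrast, \eqref{eq:wqc} fails for every $x^*$ and every $\alpha$, since its right
side is negative at $x=-tx^*$ for $t$ slightly below $1$.

Next let $f=g\circ\Psi$, where $g$ is $\alpha$-WQC with respect to $\Psi(x^*)$ and
$\Psi$ is a diffeomorphism with a locally $\nu$-H\"older Jacobian. By the chain rule,
\[
p(x)=x-\Psi'(x)^{-1}\big(\Psi(x)-\Psi(x^*)\big)
\]
is a $\nu$-H\"older centre with the same $\alpha$. For convex $g$ this is a form of
hidden convexity \cite{FHH}. Similarly, if $f=\frac12\|g\|^2$ and the Jacobian of the
map $g$ is surjective and $\nu$-H\"older on $\Lev$, then the Gauss--Newton point
$p(x)=x-g'(x)^+g(x)$ is a $\nu$-H\"older centre, because
$\ip{\nabla f(x)}{x-p(x)}=2f(x)$.

At the other end of the scale is the weak Polyak--\L{}ojasiewicz inequality
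$\alpha(f(x)-f^*)\le\|\nabla f(x)\|\|x-x^*\|$ of \cite{CR}. It gives a centre with
modulus $\omega_0$, obtained by moving a distance $\|x-x^*\|$ from $x$ along the
antigradient. Conversely, if $\|x-p(x)\|\le D$ on $\Lev$, then by \eqref{eq:smooth}
and \eqref{eq:moving} the errors of gradient descent satisfy
$\varepsilon_{k+1}\le\varepsilon_k-\alpha^2\varepsilon_k^2/(2LD^2)$. This gives the
baseline $\varepsilon_k\le2LD^2/(\alpha^2k)$ for every modulus.

\section{Segment optimization with multiscale weights}

The analysis of SESOP takes $x_0-x^*$ out of a sum of scalar products, after which
only one sum of gradients has to be small. With a moving centre this step is not
available, and the gradient sums must be small on time intervals of all lengths.
We will achieve this by searching along a single segment per iteration. The search
is the following variant of the bisection in \cite{HSS}.

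\begin{lemma}\label{lem:search}
Let $\Phi$ be $L'$-smooth, let $y,z\in\R^n$, and let $B$ be a positive integer. With
at most $B+2$ values of $\Phi$ one can find a point
$u=\operatorname{Search}(\Phi,y,z,B)\in[y,z]$ such that
\[
\Phi(u)\le\Phi(y),\qquad\ip{\nabla\Phi(u)}{u-z}\le2^{-B-1}L'\|z-y\|^2.
\]
\end{lemma}

\begin{proof}
Put $\phi(t)=\Phi(y+t(z-y))$. If $\phi(1)\le\phi(0)$, return $z$. Otherwise bisect
$[0,1]$ a total of $B$ times, always keeping an interval $[t_-,t_+]$ with
$\phi(t_-)\le\phi(0)<\phi(t_+)$, and return $u=y+t_-(z-y)$. By \eqref{eq:smooth},
\[
0<\phi(t_+)-\phi(t_-)\le2^{-B}\phi'(t_-)+2^{-2B-1}L'\|z-y\|^2.
\]
The claim follows because $\ip{\nabla\Phi(u)}{u-z}=-(1-t_-)\phi'(t_-)$.
\end{proof}

We now define the weights. Fix integers $M\ge2$ and $J\ge0$, and put $m=4^J$ and
$N=Mm$. For each $j=0,\dots,J$, split $\{1,\dots,N\}$ into $M4^j$ consecutive blocks of
length $m4^{-j}$. These are the blocks of level $j$, and each has weight
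$w_I=\beta_j/\Omega_J$. The whole set $\{1,\dots,N\}$ is one more block, the root, of
weight $1$. Every other block $I$ has a parent $I^+$, the smallest block strictly
containing it. Put
\[
K(i,l)=\sum_{I\ni i,l}w_I,\qquad\text{so that}\qquad0\le K(i,l)\le K(i,i)=2.
\]

\begin{lemma}\label{lem:chain}
Let $p$ satisfy \eqref{eq:centre}. Take any $u_0,\dots,u_N\in\Lev$, any
$h_1,\dots,h_N\in\R^n$ and any $\gamma>0$. Put
$z_i=x_0-\gamma\sum_{l<i}K(i,l)h_l$ and $Q=\sum_{i=1}^N\|u_i-u_{i-1}\|^2$. Then
\[
\sum_{i=1}^N\ip{h_i}{z_i-p(u_i)}\le\gamma\sum_{i=1}^N\|h_i\|^2
+\frac{\Omega_J^2}{2\gamma}\big(R^2+Ma^2+16mQ\big).
\]
\end{lemma}

\begin{proof}
Write $p_i=p(u_i)$ and $H_I=\sum_{i\in I}h_i$. Let $c_I=p_1-x_0$ for the root, and
$c_I=p_{\min I}-p_{\min I^+}$ for the other blocks. The blocks of level $J$ are
singletons, so $p_i-x_0=\sum_{I\ni i}c_I$. Expanding squares gives
\[
\sum_Iw_I\|H_I\|^2=2\sum_i\|h_i\|^2+2\sum_{l<i}K(i,l)\ip{h_i}{h_l}.
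\]
Therefore
\begin{align*}
\sum_i\ip{h_i}{z_i-p_i}
&=\gamma\sum_i\|h_i\|^2-\sum_I\Big(\frac{\gamma w_I}2\|H_I\|^2+\ip{H_I}{c_I}\Big)\\
&\le\gamma\sum_i\|h_i\|^2+\frac1{2\gamma}\sum_I\frac{\|c_I\|^2}{w_I}.
\end{align*}
The root contributes at most $R^2$ to the last sum. We claim that for every $j$
\begin{equation}\label{eq:level}
\sum_{I\text{ of level }j}\|c_I\|^2\le\beta_j^2(Ma^2+16mQ).
\end{equation}
For $j=0$ this follows from $\|c_I\|\le a$. For $j\ge1$ put
$r_I=\|u_{\min I}-u_{\min I^+}\|$. By \eqref{eq:centre} and \eqref{eq:mod},
\[
\|c_I\|^2\le\omega(4^{-j})^2\big(a^2+16^jr_I^2\big).
\]
The Cauchy--Schwarz inequality gives
$r_I^2\le m4^{1-j}\sum_{i\in I^+}\|u_i-u_{i-1}\|^2$. Each of these parents has four
children, so the $r_I^2$ of level $j$ sum to at most $16m4^{-j}Q$. There are $M4^j$
blocks of level $j$, and \eqref{eq:level} follows. It remains to divide
\eqref{eq:level} by $\beta_j/\Omega_J$, sum over $j$, and use $\Omega_J\ge1$.
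\end{proof}

The bound is useful only if the trajectory has small $Q$, so we add a proximal term
to the objective. A second, smaller quadratic term keeps the distance to $x_0$ from
accumulating over the stages $J=0,1,\dots$ of the method.

\begin{algorithm}[ht]
\caption{Multiscale segment optimization}\label{alg}
\begin{algorithmic}[1]
\Require $f$, $x_0$, $L$, $\alpha$, $\omega$
\State $M\gets\lceil1600/\alpha\rceil$, \quad $v_0\gets x_0$
\For{$J=0,1,2,\dots$}
  \State $m\gets4^J$, \quad $N\gets Mm$, \quad $\mu_J\gets L\Omega_J^2/m^2$,
         \quad $\lambda\gets m\mu_J$, \quad $u_0\gets v_J$
  \State $F_J(\cdot)\gets f(\cdot)+\alpha\mu_J\|\cdot-x_0\|^2$
  \For{$i=1$ to $N$}
    \State $\Phi_i(\cdot)\gets F_J(\cdot)+\frac\lambda2\|\cdot-u_{i-1}\|^2$
    \State $y_i\gets u_{i-1}-\frac1{7L}\nabla F_J(u_{i-1})$
    \State $z_i\gets x_0-\frac mL\sum_{l<i}K(i,l)h_l$
    \State $u_i\gets\operatorname{Search}(\Phi_i,y_i,z_i,\lceil4\log_2N\rceil)$
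    \State $h_i\gets\nabla\Phi_i(u_i)$
  \EndFor
  \State $v_{J+1}\gets$ a minimizer of $f(u)+\mu_J\|u-x_0\|^2$ over
         $u\in\{u_1,\dots,u_N\}$
\EndFor
\end{algorithmic}
\end{algorithm}

An iteration is one pass through the inner loop. The $k$-th iteration uses one new
gradient of $f$ and $O(\log(k+1/\alpha))$ values of $f$. The point $z_i$ is formed
from $J+2$ running sums, one for each block containing $i$. Let $x_k$ be a point with
the least value of $f$ among $x_0$ and the points $u_i$ of the first $k$ iterations.

\begin{theorem}\label{thm:upper}
Let $f\in\W(\alpha,R,a,\omega)$ be $L$-smooth. Then Algorithm~\ref{alg} satisfies
\[
f(x_k)-f^*\le C\,\frac{L(R^2+a^2/\alpha)}{\alpha^2k^2}\,\Omega(\alpha k)^2
\qquad\text{for all }k\ge1,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Translate so that $x_0=0$, and put
\[
\rho^2=R^2+\frac{a^2}\alpha,\qquad X_J(u)=\frac{f(u)-f^*}{\mu_J}+\|u\|^2.
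\]
By \eqref{eq:Omega}, we have $\mu_J/16\le\mu_{J+1}\le\mu_J\le L$ and
$L/m\le\lambda\le4L$. Hence $F_J$ and $\Phi_i$ are $7L$-smooth. The main task is to
prove that
\begin{equation}\label{eq:contract}
X_J(v_{J+1})\le\frac1{32}X_J(v_J)+2\rho^2.
\end{equation}
Fix $J$ and write $F=F_J$, $\mu=\mu_J$, $X=X_J(v_J)$, $d_i=u_i-u_{i-1}$ and
$Q=\sum_i\|d_i\|^2$. Put $\gamma=m/L$, and note that $\gamma\lambda=\Omega_J^2$.

\emph{Descent.} At $u_{i-1}$, the functions $\Phi_i$ and $F$ have the same value and
the same gradient. Lemma~\ref{lem:search} and \eqref{eq:smooth} thus give
\begin{equation}\label{eq:descent}
F(u_i)+\frac\lambda2\|d_i\|^2\le\Phi_i(y_i)
\le F(u_{i-1})-\frac{\|\nabla F(u_{i-1})\|^2}{14L}.
\end{equation}
Since $f\le F_{J+1}\le F_J$ and $F_0(x_0)=f(x_0)$, the points $u_i$ of all stages lie
in $\Lev$. Also, $F\ge f^*$ and \eqref{eq:smooth} imply
$f^*\le F(u_N)-\|\nabla F(u_N)\|^2/(14L)$. Summing \eqref{eq:descent}, we obtain
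\begin{equation}\label{eq:budget}
\frac1{14L}\sum_{i=0}^N\|\nabla F(u_i)\|^2+\frac\lambda2Q\le F(u_0)-f^*\le\mu X.
\end{equation}
Now $h_i=\nabla F(u_i)+\lambda d_i$, so
$\|h_i\|^2\le2\|\nabla F(u_i)\|^2+8L\lambda\|d_i\|^2$. Consequently
\begin{equation}\label{eq:two}
mQ\le2X,\qquad\gamma\sum_i\|h_i\|^2\le28\gamma L\mu X=28\lambda X.
\end{equation}

\emph{Search errors.} From \eqref{eq:two} and $\gamma\lambda=\Omega_J^2\le4m\le N$ we get
\[
\|z_i\|\le2\gamma\Big(N\sum_l\|h_l\|^2\Big)^{1/2}\le11N\sqrt X.
\]
From \eqref{eq:budget}, \eqref{eq:two} and $N\ge1600$ we get
\[
\|y_i\|\le\|u_0\|+\sqrt{NQ}+\frac{\|\nabla F(u_{i-1})\|}{7L}
\le\big(2+\sqrt{2N}\big)\sqrt X\le N\sqrt X.
\]
By Lemma~\ref{lem:search} and $\lambda\ge L/m\ge1600L/N$,
\[
\sum_i\ip{h_i}{u_i-z_i}\le N\cdot\frac{7L}{2N^4}\cdot144N^2X
=\frac{504LX}N\le\lambda X.
\]
Write $p_i=p(u_i)$. Adding the bound of Lemma~\ref{lem:chain} and using
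\eqref{eq:two}, we find
\begin{equation}\label{eq:S1}
\sum_i\ip{h_i}{u_i-p_i}\le\lambda\Big(45X+\frac{R^2+Ma^2}2\Big).
\end{equation}

\emph{The proximal term.} We have $\|p_i-p_1\|\le a$ and
$-2\ip{d_i}{u_i-p_1}\le\|u_{i-1}-p_1\|^2-\|u_i-p_1\|^2$. Hence
\begin{equation}\label{eq:S2}
-\sum_i\ip{d_i}{u_i-p_i}\le\frac12\|u_0-p_1\|^2+a\sqrt{MmQ}
\le2X+R^2+\frac{Ma^2}2.
\end{equation}
The last step uses $\|u_0\|^2\le X$ and $2a\sqrt{MmQ}\le Ma^2+mQ$.

\emph{Contraction.} Substitute $\nabla f(u_i)=h_i-\lambda d_i-2\alpha\mu u_i$ in
\eqref{eq:moving}. Since $2\ip{u_i}{u_i-p_i}\ge\|u_i\|^2-R^2$, this gives
\[
\alpha\mu\big(X_J(u_i)-R^2\big)\le\ip{h_i}{u_i-p_i}-\lambda\ip{d_i}{u_i-p_i}.
\]
Sum over $i$ and apply \eqref{eq:S1} and \eqref{eq:S2}. The point $v_{J+1}$ minimizes
$X_J$ among $u_1,\dots,u_N$, and $N\mu=M\lambda$, so
\[
X_J(v_{J+1})\le R^2+\frac{47X+\frac32R^2+Ma^2}{\alpha M}.
\]
As $\alpha M\ge1600$, this proves \eqref{eq:contract}.

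\emph{Conclusion.} Lemma~\ref{lem:gap} gives $X_0(v_0)\le R^2/2$. Since
$X_{J+1}\le16X_J$ pointwise, induction with \eqref{eq:contract} shows that
$X_J(v_J)\le64\rho^2$ and $X_J(v_{J+1})\le4\rho^2$ for all $J$. In particular,
\[
f(v_{J+1})-f^*\le4L\rho^2\,\Omega_J^2\,16^{-J}.
\]
If $k\ge M$, let $J$ be the last stage completed within $k$ iterations. Then
$M4^J\le k<\frac{16}3M4^J$. Together with $1/\alpha\le M\le1601/\alpha$, this yields
$\Omega_J\le\Omega(\alpha k)$ and $4^J\ge\alpha k/8540$. The theorem follows with
$C=4\cdot8540^2$. If $k<M$, then $\alpha k<1601$, and the theorem follows from
Lemma~\ref{lem:gap}.
\end{proof}

The method uses neither $R$ nor $a$. For an $\alpha$-WQC function we may therefore
take $\omega=\omega_1$, for which $\Omega\le2$, and let $a\to0$. This gives
$f(x_k)-f^*=O(LR^2/(\alpha^2k^2))$, as in \cite{GGK}.

\section{Lower bound}

We consider two kinds of methods. In a \emph{span method}, the output and every
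point at which a gradient is evaluated lie in $x_0$ plus the span of the earlier
gradients. Only gradient evaluations are counted, so function values and exact
subspace minimization are free. SESOP and Algorithm~\ref{alg} are span methods, and
both produce $x_k$ from $k$ gradients. A \emph{deterministic first-order method} may
query $(f(x),\nabla f(x))$ at arbitrary points, and each query is counted.

We first select scales along which the modulus behaves geometrically. Such
selections are a standard device in approximation theory.

\begin{lemma}\label{lem:peaks}
For every modulus $\omega$ and every $J\ge0$ there is a set $P\subset\{0,\dots,J\}$
such that
\[
\sum_{j\in P}\beta_j\ge\frac{\Omega_J}6,\qquad
\sum_{j\in P}\omega(4^{-j})\min\{1,4^jt\}\le7\omega(t)\quad\text{for all }t>0.
\]
\end{lemma}

\begin{proof}
All indices range over $\{0,\dots,J\}$. Let $P$ consist of those $j$ for which
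$\beta_l\le2^{|l-j|/2}\beta_j$ for all $l$. Given $i$, choose $j$ to maximize
$2^{-|i-j|/2}\beta_j$. Then $j\in P$ by the triangle inequality, and
$\beta_i\le2^{-|i-j|/2}\beta_j$. The first claim follows because
$\sum_{d\in\mathbb Z}2^{-|d|/2}<6$.

If $j<l$ both belong to $P$, then
\[
\omega(4^{-l})\le2^{-(l-j)/2}\omega(4^{-j}),\qquad
4^j\omega(4^{-j})\le2^{-(l-j)/2}4^l\omega(4^{-l}).
\]
Split the second sum into the terms with $4^jt\ge1$ and those with $4^jt<1$. Each
part is at most $(1-2^{-1/2})^{-1}<7/2$ times its largest term, and every term is at
most $\omega(t)$ by \eqref{eq:mod}.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,K_0>0$ with the following property. Let $\omega$ be a
modulus, and let $\theta\in(0,1]$ satisfy $\omega(\theta)\ge K_0\theta$. Let $L,a>0$,
$\alpha\in(0,1]$ and $k\ge1$. For every span method with $k$ gradients, and for every
deterministic first-order method with $k$ queries, there are a dimension $n$, a point
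$x_0$ and an $L$-smooth $f\in\W(\alpha,a,a,\omega)$ such that the output $\hat x$
satisfies
\[
f(\hat x)-f^*\ge c\,\theta^4La^2
\min\Big\{1,\frac{\Omega(\alpha k)^2}{\alpha^3k^2}\Big\}.
\]
\end{theorem}

The number $\theta$ depends only on $\omega$. It exists whenever $\omega(t)/t$ is
unbounded, and in particular for $\omega_\nu$ with $\nu<1$.

The hard function has many coordinates, each carrying an equal share of the error.
A phase variable runs along a long closed curve, and an untouched coordinate appears
in the gradient only at its own phase. The centre advances the phase and pulls on
the coordinate that is currently visible.

\begin{proof}
We first construct, for an arbitrary modulus $\omega$, a $C_1$-smooth function with a
centre that satisfies \eqref{eq:moving} and
\begin{equation}\label{eq:norm}
\|p(x)-x_0\|\le K_0,\qquad\|p(x)-p(x')\|\le K_0\,\omega(\|x-x'\|).
\end{equation}
We rescale it at the end. The constants $C_1,K_0$ and those implicit in $O(\cdot)$
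are absolute.

\emph{Parameters.} In this proof $M=\lfloor1/\alpha\rfloor\ge1/(2\alpha)$, and $J\ge0$
is the least integer with $m=4^J\ge4\alpha k$. Put
\[
T=Mm\ge2k,\qquad\Delta=\min\Big\{\frac1{100},\frac{M\Omega_J^2}{m^2}\Big\},\qquad
\delta=\sqrt{\Delta/T}.
\]
Either $m=1$ or $m<16\alpha k$. Using also \eqref{eq:Omega}, we get
\begin{equation}\label{eq:par}
\Delta\ge2^{-9}\min\Big\{1,\frac{\Omega(\alpha k)^2}{\alpha^3k^2}\Big\},\qquad
\delta\le\Omega_Jm^{-3/2},\qquad\delta m\le2.
\end{equation}

\emph{The phase.} Let $\mathbb T=\R/2\pi M\mathbb Z$, with distance $|\tau-\tau'|$. The
curve
\[
\Gamma(\tau)=M^{-1/2}\big(e^{\im l\tau/M}\big)_{l=0}^{M-1}\in\mathbb C^M
\]
and all its derivatives have norm at most $1$. Moreover,
$\|\Gamma(\tau+2\pi l)-\Gamma(\tau)\|=\sqrt2$ if the integer $l$ is not divisible by
$M$. Let $U\subset\mathbb C\times\mathbb C^M=\R^{2M+2}$ be the set of points
\[
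w=\big((1+r)e^{\im\tau},\ \Gamma(\tau)+v\big),\qquad
\tau\in\mathbb T,\quad r\in\R,\quad v\in\mathbb C^M,\quad r^2+\|v\|^2<\tfrac1{16}.
\]
Any two such points satisfy
\begin{equation}\label{eq:tube}
\min\{1,|\tau-\tau'|\}\le4\|w-w'\|.
\end{equation}
Indeed, suppose that $\|w-w'\|<1/4$, and write $\tau'=\tau+2\pi l+t$ with $|t|\le\pi$.
The first components give $|t|\le\frac{2\pi}3\|w-w'\|<0.53$. If $M$ did not divide $l$,
the second components would differ by at least $\sqrt2-0.53-0.5>1/4$. So
$|\tau-\tau'|=|t|$, which proves \eqref{eq:tube}.

Thus $(r,\tau,v)$ are coordinates on the open set $U$. If $w=(\zeta,\eta)$, then
$r=|\zeta|-1$, $\tau$ is locally a branch of $\arg\zeta$, and $v=\eta-\Gamma(\tau)$.
Hence the first and second derivatives of the map $w\mapsto(r,\tau,v)$ are $O(1)$.

\emph{The function.} Fix a non-increasing $C^\infty$ function $\varphi$ that equals $1$
on $(-\infty,0]$ and $0$ on $[1,\infty)$, and let $A=\max|\varphi'|\ge1$. For
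$t,\xi\in\R$ and $|s|\le\pi T$, define
\begin{gather*}
\psi(t)=\int_0^t(1-\varphi(\sigma))\,d\sigma,\qquad b(s)=2\varphi(|s|-1),\qquad
\kappa(s)=2-\varphi(s)-\frac s{2\pi T},\\
E(s,\xi)=\kappa(s)\varphi(\xi)+\psi(b(s)-\xi).
\end{gather*}
Both $b$ and $\kappa$ extend smoothly with period $2\pi T$. We have $0\le b\le2$,
$\frac12\le\kappa\le2$, $0\le\psi'\le1$ and $0\le\psi(t)\le t\psi'(t)$. Furthermore,
\begin{equation}\label{eq:gate}
E\ge0,\qquad E(s,2)=0,\qquad\tfrac12\le E(s,0)\le4,\qquad
\partial_\xi E(s,0)=0\ \text{ if }|s|\ge2.
\end{equation}
For $i=1,\dots,T$, let $\tau_i=2\pi i/m$ and $s_i=m(\tau-\tau_i)$, taken in
$[-\pi T,\pi T)$. Call $i$ \emph{active} if $|s_i|<2$. At most one index is active at
any $\tau$. For $x=(w,y)\in U\times\R^T$ put
\[
G(x)=r^2+\|v\|^2+\delta^2\sum_{i=1}^TE(s_i,y_i/\delta).
\]
Let $\chi(t)=\int_0^t\varphi(\sigma-5)\,d\sigma$, so that $\chi(t)=t$ on $[0,5]$ and
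$\chi$ is constant on $[6,\infty)$. Define $f=\Delta\chi(G/\Delta)$ on $U\times\R^T$, and
$f=\Delta\chi(6)$ elsewhere. The inequality $G\le6\Delta$ confines $w$ to a compact
subset of $U$, because $6\Delta<1/16$. So $f$ is $C^\infty$ on the whole space.

Let $x_0$ be the point with $r=0$, $\tau=0$, $v=0$ and $y=0$. By \eqref{eq:gate},
$f^*=0$ and $f(x_0)\le4\Delta$. Hence $f=G$ in a neighbourhood of $\Lev$.

\emph{Smoothness.} All first and second derivatives of $E$ are $O(1)$. For an inactive
index, $\partial_sE$ and $\partial_s\partial_\xi E$ are $O(1/T)$ and $\partial_s^2E=0$.
Using $\delta m\le2$, we obtain
\begin{gather*}
\|\nabla_yG\|=O(\delta\sqrt T)=O(\sqrt\Delta),\qquad
|\partial_\tau G|=O(\delta^2m)=O(\sqrt\Delta),\\
\|\partial_\tau\nabla_yG\|=O(\delta m)=O(1),\qquad
|\partial_\tau^2G|=O(\delta^2m^2)=O(1).
\end{gather*}
The matrix $\nabla_y^2G$ is diagonal with entries $O(1)$. On $\{G\le6\Delta\}$ we also
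have $r^2+\|v\|^2\le6\Delta$. There the chain rule gives $\|\nabla G\|=O(\sqrt\Delta)$
and $\|\nabla^2G\|=O(1)$ in Euclidean coordinates. Therefore
$\nabla^2f=\chi'\nabla^2G+\Delta^{-1}\chi''\nabla G\nabla G^\top$ has norm at most an
absolute constant $C_1$ on this set, and it vanishes elsewhere.

\emph{The centre.} Take $P$ from Lemma~\ref{lem:peaks}, and define vectors in $\R^T$ by
\[
\Lambda_j(\tau)=\big(\varphi(4^j|\tau-\tau_i|-2)\big)_{i=1}^T,\qquad
q(\tau)=(2,\dots,2)+\frac{234Am}{\Omega_J}\sum_{j\in P}\beta_j\Lambda_j(\tau).
\]
Then $q_i\ge2$ for all $i$. If $i$ is active, the $i$-th entry of every $\Lambda_j$
equals $1$, so $q_i\ge2+39Am$. For $x\in\Lev$ put
\[
p(x)=\big(e^{\im\tau}+13\im\zeta,\ \ \Gamma(\tau)+13\Gamma'(\tau),\ \
\delta q(\tau)\big).
\]

Let a dot denote the derivative in the direction $p(x)-x$, and let $\xi_i=y_i/\delta$.
Then $\dot r=-r$, $\dot v=-v$, $\dot\tau=13$ and $\dot\xi_i=q_i-\xi_i$. Omitting the
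index $i$, we have
\[
\dot E=\Big(13m|\varphi'(s)|-\frac{13}{2\pi M}\Big)\varphi(\xi)
+\kappa(s)\varphi'(\xi)(q-\xi)+\psi'(b-\xi)\big(13mb'(s)-q+\xi\big).
\]
The middle term is non-positive, since $\varphi'(\xi)\ne0$ implies $\xi<1<q$. If
$\varphi'(s)\varphi(\xi)\ne0$, then $0<s<1$ and $\xi<1$, so $b(s)=2$ and
$\psi'(b-\xi)=1$. Thus $|\varphi'(s)|\varphi(\xi)\le|\varphi'(s)|\psi'(b-\xi)$ in all
cases. The quantity $13m(|\varphi'(s)|+b'(s))$ is at most $39Am$, and it vanishes for
an inactive index. It is therefore at most $q-2\le q-b$. It follows that
\[
\dot E\le-\frac2M\varphi(\xi)-\psi'(b-\xi)(b-\xi)\le-\frac EM\le-\alpha E.
\]
Summing over $i$ gives $\dot G\le-\alpha G$, which is \eqref{eq:moving}.

We turn to \eqref{eq:norm}. The vector $\Lambda_j(\tau)$ has at most
$\frac6{2\pi}m4^{-j}+1\le2m4^{-j}$ non-zero entries. Each entry lies in $[0,1]$ and is
$A4^j$-Lipschitz in $\tau$. With $t=|\tau-\tau'|$, this gives
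\[
\beta_j\|\Lambda_j(\tau)\|\le2\sqrt m\,\omega(4^{-j}),\qquad
\beta_j\|\Lambda_j(\tau)-\Lambda_j(\tau')\|
\le2A\sqrt m\,\omega(4^{-j})\min\{1,4^jt\}.
\]
By Lemma~\ref{lem:peaks} and \eqref{eq:par},
\[
\delta\|q(\tau)\|\le2\sqrt\Delta+O(1),\qquad
\delta\|q(\tau)-q(\tau')\|=O(\omega(t)).
\]
By \eqref{eq:tube} and \eqref{eq:mod}, $\omega(t)\le4\omega(\|x-x'\|)$. The first two
components of $p$ are $O(1)$. By \eqref{eq:tube}, their increments are
$O(\min\{1,\|x-x'\|\})$, and hence $O(\omega(\|x-x'\|))$. Since $\|x_0\|=\sqrt2$, this
proves \eqref{eq:norm}.

\emph{The error.} By \eqref{eq:gate}, if $y_i=0$, then $\partial f/\partial y_i=0$
unless $w\in U$ and $i$ is active. So each gradient adds at most one $y$-coordinate
to those available to a span method. Its output has $y_i=0$ for at least
$T-k\ge T/2$ indices, and \eqref{eq:gate} gives
\begin{equation}\label{eq:err}
f(\hat x)-f^*\ge\Delta/4.
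\end{equation}

For a deterministic method we use the usual resisting oracle \cite{NY,CDHS}. Consider
$f(w,S^\top z)$, where $z\in\R^{T+k+1}$ and $S$ has $T$ orthonormal columns. Evaluating
$p$ at $(w,S^\top z)$ and multiplying its last component by $S$ gives a centre with
the same constants. The columns are chosen during the run. When an index is active
at a query for the first time, choose its column orthogonal to the earlier columns
and to the $z$-parts of all queries so far, including the current one. At the end,
choose the remaining columns orthogonal to the $z$-parts of all queries and of the
output. Every answer depends only on columns already chosen, so the answers are
consistent with the final function. At most $k$ columns were chosen before the
output, and \eqref{eq:err} holds again.

\emph{Rescaling.} Apply the construction to the modulus
$\tilde\omega(t)=\min\{1,\omega(\theta t)/\omega(\theta)\}$. For $t\le1$ we have
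$\tilde\omega(t)\ge\omega(\theta t)\ge\theta\omega(t)$, so the corresponding sums
satisfy $\tilde\Omega\ge\theta\Omega$. With $\ell=\theta a$, take the function
$C_1^{-1}L\ell^2f(x/\ell)$, the starting point $\ell x_0$ and the centre
$\ell p(x/\ell)$. This function is $L$-smooth and satisfies \eqref{eq:moving}. Its
centre stays within $K_0\theta a\le a$ of the starting point, and the increments of
the centre are at most
\[
K_0\ell\,\tilde\omega(\|x-x'\|/\ell)
\le\frac{K_0\theta}{\omega(\theta)}\,a\,\omega(\|x-x'\|/a)\le a\,\omega(\|x-x'\|/a).
\]
By \eqref{eq:par} and \eqref{eq:err}, the theorem holds with $c=2^{-11}/C_1$.
\end{proof}

Let $\mathcal E(k)$ be the best worst-case error of span methods with $k$ gradients,
where the worst case is over all dimensions and all $L$-smooth
$f\in\W(\alpha,a,a,\omega)$.

\begin{corollary}
For fixed $L,a,\alpha$ and $\omega$, we have $\mathcal E(k)=O(k^{-2})$ if and only if
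$\int_0^1\omega(t)t^{-3/2}dt<\infty$. If $\omega=\omega_\nu$ with $0\le\nu<1$, and
$\alpha k\ge2$, then $\mathcal E(k)$ equals $La^2\min\{1,e_k\}$ up to factors depending
only on $\nu$, where
\[
e_k=\begin{cases}
\alpha^{-3}k^{-2},&\nu>1/2,\\
\alpha^{-3}k^{-2}\log^2(\alpha k),&\nu=1/2,\\
\alpha^{-2-2\nu}k^{-1-2\nu},&\nu<1/2.
\end{cases}
\]
\end{corollary}

\begin{proof}
If the integral converges, then $\Omega$ is bounded and Theorem~\ref{thm:upper}
gives the rate. If it diverges, then both $\Omega$ and $\omega(t)/t$ are unbounded, and
Theorem~\ref{thm:lower} gives $k^2\mathcal E(k)\to\infty$. For $\omega_\nu$ we have
$\beta_j=2^{(1-2\nu)j}$, so $\Omega(s)^2$ has order $1$, $\log^2s$ and $s^{1-2\nu}$ in the
three cases. It remains to combine the two theorems with Lemma~\ref{lem:gap}.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:upper} weakens the hypothesis of the SESOP theorem of \cite{GGK} and
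needs no exact subproblem solver. It does not improve the numerical constant. Our
$C$ is large, and we have not tried to optimize it. Unlike SESOP,
Algorithm~\ref{alg} also takes $L$, $\alpha$ and $\omega$ as inputs. For H\"older centres
with $\nu>1/2$, these can be removed without changing the order in $k$. Run copies
$j=1,2,\dots$ with $L=2^j$, $\alpha=2^{-j}$ and $\nu=\frac12+2^{-j}$, give copy $j$ a
share $2^{-j}$ of the iterations, and report the best point. The assumptions become
weaker as $j$ grows, so some copy has valid inputs. The error is then $O(k^{-2})$,
with a constant that depends on the parameters but not on $n$.

Our bounds on the number of gradients match when $R$ and $a$ are comparable. We do
not know the exact dependence on $R$ when $R^2\gg a^2/\alpha$ and $\Omega$ is unbounded.
If function values are counted too, a logarithmic gap remains in the number of
queries.

Finally, the functions in Theorem~\ref{thm:lower} satisfy \eqref{eq:moving} on $\Lev$,
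which is all that Theorem~\ref{thm:upper} requires. We leave open whether the
threshold stays at $1/2$ when the condition is imposed on the whole space. The lower
bound also makes no claim about subclasses with more structure, such as projection
centres or reparametrized convex functions.

\end{document}
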